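# Explicit, Stable and Invertible Lifting for All Finite Unitary Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting framework turns a group-invariant embedding of one copy of a representation into an embedding of $n$ copies, by evaluating it on finitely many linear combinations of the copies. For a finite group, generic coefficients are known to preserve the bi-Lipschitz property. We construct coefficients that are explicit, independent of the group, and quantitatively stable. Given $m\ge2$ and $n$, a deterministic polynomial-time algorithm outputs $m^{O(1)}n^{1+o(1)}$ vectors in $\mathbb C^n$. For every finite subgroup of $U(m)$, and more generally every compact subgroup with abelian identity component, lifting with these vectors multiplies the distortion by at most $m^{O(1)}$. One deterministic decoder, common to all these groups, recovers an orbit from noisy orbits of the linear combinations, with noise amplification $m^{O(1)}$. It uses polynomially many arithmetic operations and evaluations of the orbit distance on one copy. Over $\mathbb R$ the same results hold for groups of signed permutation matrices, and they fail for general finite groups. In particular, we obtain explicit phase retrieval frames of size $n^{1+o(1)}$ with dimension-free stability. The general complex case uses the classification of finite simple groups.

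**Keywords:** group invariance; bi-Lipschitz embeddings; explicit constructions; phase retrieval; finite linear groups

## 1. Introduction

When data are defined only up to the action of a group $G$, one wants invariant features that distinguish orbits, respect the distances between them, and can be computed. Good features are often available for a small representation $W$. Examples are the modulus of a complex number and the sorted entries of a real vector. Chen's lifting framework [1] extends such a map $f$ to $n$ copies of $W$ by setting

$$F(X)=\big(f(X\alpha_1),\dots,f(X\alpha_N)\big),\qquad X\in W^n,\tag{1}$$

where $X\alpha$ is the linear combination of the columns of $X$ with coefficient vector $\alpha$. The modulus lifts to phase retrieval, and sorting lifts to an embedding of point clouds. An algebraic predecessor is the cheap polarization of Draisma, Kemper and Wehlau [2].

The framework depends on the choice of the parameters $\alpha_j$. For finite $G$, Chen [1], building on Dym and Gortler [3], proves that enough generic parameters preserve orbit separation. He also proves that an orbit-separating lift of a bi-Lipschitz map is bi-Lipschitz. These arguments supply no particular parameters, no estimate of the lower Lipschitz constant, and no way to recover $X$. Selecting parameters algorithmically and treating infinite compact groups are both posed as open problems in [1, Section 6].

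More is known in special settings.

- For $S_m$ acting on $\mathbb R^m$, Dym, Wellershoff, Tsoukanis, Levy and Balan [4] obtain distortion of order about $m^2$. Their parameters are random for general $n$ and explicit for $n=2$.
- For every compact group, Anderson [5] bounds the loss in distortion independently of $n$. His lift requires an embedding of $2\dim W$ copies and integrates over a Stiefel manifold.
- In phase retrieval there are deterministic frames with about $n^2$ vectors [6], and with $O(n)$ vectors and dimension-dependent stability estimates [7]. Efficient recovery from a nearly linear number of measurements is well developed for random designs [8–10].

We show that a single explicit list of parameters serves all finite unitary groups of a given dimension.

### 1.1. Our Contributions

Let $\dim W\le m$, where $m\ge2$. Over $\mathbb C$, let $G$ be any compact unitary group with abelian identity component. Over $\mathbb R$, let $G$ be any group of signed permutation matrices.

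1. **Explicit stable parameters.** We construct $m^{O(1)}n^{1+o(1)}$ parameters in deterministic polynomial time, without reference to $G$. Lifting with them multiplies distortion by at most $m^{O(1)}$, regardless of $n$ and the order of $G$ (Theorem 1).
2. **Stable inversion.** With the same parameters, the orbit of $X$ can be recovered from noisy orbits of the vectors $X\alpha_j$, with noise amplification $m^{O(1)}$. The decoder runs in polynomial time, given an oracle for the orbit distance on $W$ (Theorem 2).
3. **A structure theorem.** Each of these groups permutes a family of $m^{O(1)}$ quadratic forms that determine a vector up to phases on orthogonal blocks (Theorem 3). This makes arguments about sorting available for all of them. It is the only step that uses the classification of finite simple groups.

To our knowledge, the first two statements are new even for sorting and for phase retrieval. The exponents of $m$ are large, and we do not compute them. Polynomial dependence on $m$ is necessary, and over $\mathbb C$ so is the hypothesis on the identity component (Proposition 1).

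### 1.2. Notations

We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$. Inner products are linear in the second argument. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, the operator norm by $\|\cdot\|_{\rm op}$, and the standard basis by $(e_l)$. The orbit distance is
$$d(x,y)=\min_{g\in G}\|x-gy\|.$$
The distortion $\kappa(f)$ of an invariant map is the ratio of its optimal upper and lower Lipschitz constants with respect to $d$. Averages over finite index sets are written $\mathbb E$. All implied constants are absolute unless stated otherwise.

### 1.3. Outline

Section 2 describes the setting. Section 3 states the results, their applications and their limits. The parameters are constructed in Section 4. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6. Section 7 concludes.

## 2. The Lifting Framework and Quadratic Frames

### 2.1. The Setting

The framework of [1] allows a space $\mathcal V=\bigoplus_\ell\mathcal V_\ell^{\oplus n_\ell}$ with reduced space $W=\bigoplus_\ell\mathcal V_\ell$. Padding with zero columns embeds $\mathcal V$ isometrically and equivariantly in $W^n$, where $n=\max_\ell n_\ell$. Truncating $\alpha\in\mathbb F^n$ to its first $n_\ell$ entries gives a parameter in the sense of [1]. An estimate in $W^n$ can be projected back onto $\mathcal V$ without increasing its error. It therefore suffices to treat $W^n$, whose elements we regard as linear maps $\mathbb F^n\to W$.

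**Definition 1.** Let $m\ge2$ and $W=\mathbb F^{m'}$ with $m'\le m$. A compact group $G$ of linear isometries of $W$ is *admissible* if

- $\mathbb F=\mathbb C$ and the identity component $G^0$ is abelian, or
- $\mathbb F=\mathbb R$ and $G$ consists of signed permutation matrices.

The effect of the parameters on (1) is measured by the pseudometric
$$D(X,Y)=\Big(\frac1N\sum_{j=1}^Nd(X\alpha_j,Y\alpha_j)^2\Big)^{1/2}.$$

### 2.2. A Heuristic Example: Sorting

Let $G=S_m$, and suppose that distinct rows of $X$ give well-separated entries of $X\beta$. For small $t$, one permutation sorts both $X\beta$ and $X(\beta+te_l)$. Subtracting the sorted vectors then reveals every column of $X$ in a common order.

To use this observation we need a short explicit list containing a suitable $\beta$ for every $X$. We also need a substitute for the coordinates when $G$ is not a permutation group. The next definition provides it.

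**Definition 2.** A *quadratic frame* for $G$ consists of an orthogonal decomposition $W=\bigoplus_bW_b$ into nonzero subspaces permuted by $G$, and finite sets $\mathcal H_b$ of self-adjoint operators on $W_b$, such that:

- $g\mathcal H_bg^{-1}=\mathcal H_{b'}$ whenever $gW_b=W_{b'}$;
- $\sum_{H\in\mathcal H_b}\operatorname{Tr}(HA)^2=\|A\|^2$ for every self-adjoint $A$ on $W_b$.

Its *size* is $\sum_b|\mathcal H_b|$.

Operators on $W_b$ are extended by zero. We write $J_b$ for the orthogonal projection onto $W_b$. For a unit vector $u\in W_b$ and any $E\in W$,
$$\sum_{H\in\mathcal H_b}|\langle Hu,E\rangle|^2\ge\tfrac12\|J_bE\|^2.\tag{2}$$
Indeed, over $\mathbb C$ the sum is the squared norm of $J_bEu^*$. Over $\mathbb R$ it is the squared norm of the symmetric part of that matrix.

## 3. Stability and Inversion with Explicit Parameters

### 3.1. Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Given $\mathbb F$, $m\ge2$ and $n$, a deterministic algorithm constructs, in time polynomial in $m$ and $n$, vectors $\alpha_1,\dots,\alpha_N\in\mathbb F^n$ with rational real and imaginary parts, where $N\le m^Cn^{1+o(1)}$. For every admissible $G$ and all $X,Y\in W^n$,*
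$$m^{-C}d(X,Y)\le D(X,Y)\le d(X,Y).\tag{3}$$
*Consequently, the lift $F$ separates orbits whenever $f$ does, and $\kappa(F)\le m^C\kappa(f)$.*

The term $o(1)$ depends only on $n$. In the next theorem, arithmetic operations are on real numbers and include comparisons and square roots.

**Theorem 2.** *For the parameters of Theorem 1, there is a deterministic algorithm, the same for all admissible groups, with the following property. Given $z_1,\dots,z_N\in W$ and $\eta\in(0,1)$, it returns $\widehat X\in W^n$ such that, for every $X\in W^n$,*
$$d(\widehat X,X)\le m^{O(1)}\big(\varepsilon(X)+\eta\big),\qquad \varepsilon(X)=\Big(\frac1N\sum_jd(z_j,X\alpha_j)^2\Big)^{1/2}.$$
*The algorithm accesses $G$ only by evaluating $d$ on $W$. The number of these evaluations and of arithmetic operations is polynomial in $m$, $n$ and $\log(R/\eta)$, where $R=2+\max_j\|z_j\|$.*

Thus a stable inverse of $f$ gives a stable inverse of $F$: invert each component to obtain $z_j$, and then apply Theorem 2. Both theorems rest on the following result.

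**Theorem 3.** *There is an absolute constant $c\in\mathbb N$ such that every admissible group has a quadratic frame of size at most $m^c$.*

### 3.2. Connections to Related Problems

In the next two corollaries the orbit distance on $W$ is elementary, so no oracle is needed. The coordinate projections form a quadratic frame, so the classification is not needed either.

**Corollary 1 (Phase retrieval).** *One can construct in deterministic polynomial time a matrix $A\in\mathbb F^{N\times n}$, with $N=n^{1+o(1)}$, for which $x\mapsto|Ax|$ has distortion $O(1)$ modulo unimodular scalars. From $|Ax|+e$, the algorithm of Theorem 2 recovers any $x$ up to such a scalar, with error $O(N^{-1/2}\|e\|+\eta)$.*

**Corollary 2 (Point clouds).** *For $S_m$ acting on the rows of $\mathbb R^{m\times n}$, the map $F(X)=(\operatorname{sort}(X\alpha_j))_j$, with the real parameters of Theorem 1, has distortion $m^{O(1)}$. From $F(X)+e$, the algorithm of Theorem 2 recovers any $X$ up to a permutation of its rows, with error $m^{O(1)}(N^{-1/2}\|e\|+\eta)$.*

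For the group of $r$-th roots of unity acting on $\mathbb C$, there is an explicit invariant of distortion less than $\pi/2$ [11]. Lifting it gives an explicit embedding of the orbit space of $\mathbb C^n$ in dimension $n^{1+o(1)}$, with distortion bounded independently of both $n$ and $r$.

### 3.3. Necessity of the Restrictions

**Proposition 1.** *Let $n\ge2$, and let $\alpha_1,\dots,\alpha_N$ be any parameters, scaled so that $D\le d$.*

1. *For the group of $m\times m$ diagonal sign matrices of determinant one, orbit separation requires $N>m(n-1)$, and $\inf D/d=O(m^{-1/2})$.*
2. *If $\mathbb F=\mathbb C$ and $G^0$ is not abelian, then $\inf D/d=0$.*
3. *If $\mathbb F=\mathbb R$ and $G$ is the rotation group of order $r$ in the plane, then $\inf D/d=O(1/r)$.*

**Proof.** Taking $Y=0$ gives $\mathbb E_j\alpha_j\alpha_j^*\preceq I$. Let $\alpha_j'$ consist of the first two entries of $\alpha_j$, so that $\mathbb E_j\|\alpha_j'\|^2\le2$.

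(1) Let $X$ have unit rows $x_i$, and obtain $Y$ by negating one row. Then $d(X,Y)=2$ and $d(X\alpha,Y\alpha)=2\min_i|x_i\alpha|$. Each row can annihilate $n-1$ prescribed parameters, which gives the first claim. For the second, let the rows form an $O(m^{-1/2})$-net of the projective line in the first two coordinates.

(2) After a unitary change of coordinates in $\mathbb C^n$, every nonzero $\alpha_j$ has nonzero first entry. The Lie algebra of $G$ contains a copy of $\mathfrak{su}(2)$. Let $L$ be its lowering operator, and choose $v$ with $L^*v=0$ and $w=Lv\ne0$. Then
$$\exp(zL-\bar zL^*)v=v+zw+O(|z|^2).$$
For $X=(v,0,\dots,0)$ and $Y=(v,sw,0,\dots,0)$, we have $d(X,Y)=s\|w\|$, whereas $D(X,Y)=O(s^2)$ as $s\downarrow0$. The constants here depend on $G$ and the parameters.

(3) Take $X=I_2$ and $Y=\operatorname{diag}(1,-1)$, padded with zeros. Then $d(X,Y)=2$ and $d(X\alpha_j,Y\alpha_j)\le\pi\|\alpha_j'\|/r$. $\square$

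For $U(m)$, the instability in (2) was found by Balan and Dock [12]. The obstruction in (3) disappears if one starts from two real copies, since Theorems 1 and 2 apply to $W\otimes\mathbb C$.

## 4. Construction of the Parameters

Fix $M=m^c$, with $c$ from Theorem 3. The parameters will be products $A_v\gamma$. The matrices $A_v$ reduce $n$ copies to $k=m^{O(1)}$ copies, and the vectors $\gamma$ reduce $k$ copies to one.

### 4.1. Reduction to Polynomially Many Copies

We combine an explicit embedding into $\ell_1$ with sampling, as is done for dimension reduction in [13].

**Lemma 1.** *There is an absolute $c_0\in(0,1)$ such that one can construct, in time polynomial in $n$, vectors $(a_v)_{v\in\mathcal I}$ in $\mathbb Q^n$ with*
$$\mathbb E_v|\langle a_v,u\rangle|^2\le\|u\|^2,\qquad \mathbb E_v|\langle a_v,u\rangle|\ge c_0\|u\|\qquad(u\in\mathbb C^n).$$
*The number $|\mathcal I|=n^{1+o(1)}$ is a perfect square.*

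**Proof.** Indyk [14] constructs in deterministic polynomial time an $N'\times n$ matrix $B$, with $N'=n^{1+o(1)}$, such that $\|u\|\le\|Bu\|_1\le C_0\|u\|$ on $\mathbb R^n$. After rounding and rescaling, we may take $B$ rational.

For every sign vector $\epsilon$ we have $\epsilon^\top BB^\top\epsilon\le C_0^2$. Nesterov's $\pi/2$ theorem [15], in its dual form, therefore gives a diagonal matrix $\Delta\succeq BB^\top$ of trace at most $\frac\pi2C_0^2$. Semidefinite programming finds a rational one of trace at most $2C_0^2$ in polynomial time.

Put $r_i=1+\lfloor N'\Delta_{ii}\rfloor$. Take $r_i$ copies of the $i$-th row of $B$, multiplied by $N'/r_i$. Add zero vectors until the total is a square. Then $N'\le|\mathcal I|=O(N')$. Since $\operatorname{diag}(r_i/N')\succeq BB^\top$, for real $u$ we get
$$\sum_v\langle a_v,u\rangle^2\le N'\|u\|^2,\qquad \sum_v|\langle a_v,u\rangle|=N'\|Bu\|_1\ge N'\|u\|.$$
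For complex $u$, consider its real and imaginary parts. $\square$

Put the Margulis–Gabber–Galil graph on $\mathcal I$. It is an explicit $8$-regular graph whose averaging operator has norm at most $5\sqrt2/8<1$ on functions of mean zero [16, Section 8].

**Lemma 2.** *One can construct in polynomial time rational $n\times k$ matrices $(A_v)_{v\in\mathcal I}$, with $k=m^{O(1)}$ and $\mathbb E_vA_vA_v^*\preceq I$, that have the following property. For every subspace $S\subseteq\mathbb F^n$ of dimension at most $2m$, at least $9/10$ of the indices $v$ satisfy*
$$\|A_v^*u\|\ge c_1\|u\|\quad(u\in S),\qquad c_1=c_0/3.\tag{4}$$

We call such an index *faithful to $S$*.

**Proof.** Let $k=8^{2s}$. The columns of $A_v$ are the vectors $k^{-1/2}a_{v'}$, where $v'$ runs over the endpoints of the $k$ walks of length $2s$ from $v$. Lemma 1 gives $\mathbb E_vA_vA_v^*\preceq I$.

Let $p_v$ be the projection of $a_v$ onto $S$, so that $\mathbb E\|p_v\|^2\le2m$. Put $L=8m/c_0^2$. Let $T_v=p_vp_v^*$ if $\|p_v\|^2\le L$, and $T_v=0$ otherwise. For a unit vector $u\in S$, the Cauchy–Schwarz and Markov inequalities give
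$$\mathbb E\big[|\langle a_v,u\rangle|\,\mathbf 1_{\|p_v\|^2\le L}\big]\ge c_0-\sqrt{2m/L}=c_0/2.$$
Hence $\mathbb ET_v\succeq(c_0^2/4)I$ on $S$.

Let $\overline T_v$ be the average of $T_{v'}$ over the endpoints above. The spectral bound gives
$$\mathbb E_v\|\overline T_v-\mathbb ET\|^2\le(5\sqrt2/8)^{4s}L^2.$$
For a suitable $s=O(\log m)$, at least $9/10$ of the indices therefore satisfy $\|\overline T_v-\mathbb ET\|\le c_0^2/8$. For these indices, $\|A_v^*u\|^2\ge u^*\overline T_vu\ge c_0^2/8$ for all unit $u\in S$. $\square$

### 4.2. Avoiding Quadrics

The next lemma supplies the vectors $\beta$ of Section 2.2. We add the steps of a short expander walk with geometrically decreasing weights. This gives polynomially small concentration probabilities on a sample space of polynomial size.

**Lemma 3.** *One can construct in time $m^{O(1)}$ a set $\mathcal B\subset\mathbb F^k$ of rational vectors of norm at most $1/2$, and a rational $\theta\in(0,1)$, with $|\mathcal B|,1/\theta\le m^{O(1)}$ and the following property. For any $2M^2$ self-adjoint $k\times k$ matrices, some $\beta\in\mathcal B$ satisfies*
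$$|\beta^*Q\beta|\ge\theta\|Q\|_{\rm op}\tag{5}$$
*for every one of these matrices $Q$.*

**Proof.** A Hermitian form on $\mathbb C^k$ is a quadratic form on $\mathbb R^{2k}$ with the same operator norm. We may thus assume $\mathbb F=\mathbb R$. In this proof, $(a_v)_{v\in\mathcal I}$ denotes the family of Lemma 1 in dimension $k$.

Fix an integer $\rho\ge16/c_0^2$. Let $v_1,\dots,v_T$ be a stationary random walk on $\mathcal I$, and let $\epsilon_1,\dots,\epsilon_T$ be independent uniform bits. Set
$$\xi=\sum_{i=1}^T\epsilon_i\rho^{-i}a_{v_i}.$$

Fix a unit vector $u$. By the Paley–Zygmund and Markov inequalities, a fraction at least $2\mu:=c_0^2/8$ of the vertices satisfy
$$c_0/2\le|\langle a_v,u\rangle|\le4/c_0.$$
By the Chernoff bound for expander walks [17], at least $\mu T$ steps land on such vertices, except with probability $O(e^{-c'T})$, where $c'>0$ is absolute.

Along these steps, the numbers $\rho^{-i}|\langle a_{v_i},u\rangle|$ decrease by a factor of at least two each time. All of them are at least $2\sigma$, where $\sigma=c_0\rho^{-T}/4$. Distinct choices of the corresponding bits, with the other bits fixed, therefore give values of $\langle u,\xi\rangle$ at least $2\sigma$ apart. It follows that
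$$\Pr\big(|\langle u,\xi\rangle-s|<\sigma\big)\le\delta:=2^{-\mu T}+O(e^{-c'T})\qquad(s\in\mathbb R).\tag{6}$$

We pass to quadratic forms by the decoupling argument of [18]. Let $\|Q\|_{\rm op}=1$, and let $\xi_1,\xi_1',\xi_2,\xi_2'$ be independent copies of $\xi$. Let $p$ be the probability that
$$|(\xi_1+\xi_2)^\top Q(\xi_1+\xi_2)|<\sigma^2/2.$$
By two applications of Cauchy–Schwarz, this inequality holds for all four choices of primed and unprimed variables with probability at least $p^4$. Taking the alternating sum of the four forms gives
$$p^4\le\Pr\big(|(\xi_1-\xi_1')^\top Q(\xi_2-\xi_2')|<\sigma^2\big).$$
Apply (6) to an eigenvector of $Q$ with eigenvalue $\pm1$. It shows that $\|Q(\xi_2-\xi_2')\|\ge\sigma$ except with probability $\delta$. Applying (6) again, now to $\xi_1$, gives $p^4\le2\delta$.

Choose $T=O(\log M)$ so that $(2\delta)^{1/4}<1/(2M^2)$. Let $\mathcal B$ consist of all possible values of $(\xi_1+\xi_2)/(4\sqrt{|\mathcal I|})$. There are at most $(16^T|\mathcal I|)^2$ of them. Their norms are at most $1/2$, because $\|a_v\|\le\sqrt{|\mathcal I|}$. A union bound gives (5) with $\theta=\sigma^2/(32|\mathcal I|)$, where we may take $c_0$ rational. $\square$

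### 4.3. The Parameters

Put $\tau=\theta/(120M^2)$. Let $\mathcal T=\{\pm\tau\}$ over $\mathbb R$ and $\mathcal T=\{\pm\tau,\pm i\tau\}$ over $\mathbb C$. Define
$$\mathcal C=\mathcal B\cup\{\beta+te_l:\ \beta\in\mathcal B,\ t\in\mathcal T,\ 1\le l\le k\}.$$
Every vector in $\mathcal C$ has norm at most one. Our parameters are
$$\alpha_{v,\gamma}=A_v\gamma\qquad(v\in\mathcal I,\ \gamma\in\mathcal C).\tag{7}$$
Their number is $N=|\mathcal I||\mathcal C|\le m^{O(1)}n^{1+o(1)}$.

## 5. Proofs of Theorem 1 and Theorem 2

Throughout this section, fix a quadratic frame for $G$ of size at most $M$. It is used only in the analysis.

### 5.1. A Rigidity Lemma

List the operators $2J_b\pm H$, for $H\in\mathcal H_b$, as $P_1,\dots,P_p$, where $p\le2M$. The group permutes the seminorms $\nu_i(x)=\|P_i^{1/2}x\|$. If $P_i$ belongs to the block $b$, then
$$\|J_bx\|\le\nu_i(x)\le\sqrt3\,\|J_bx\|.$$

Call $\beta\in\mathcal B$ an *anchor* for $Z\in W^k$ if (5) holds for all the matrices $Z^*(P_i-P_j)Z$ with $i<j$ and all the matrices $Z^*J_bZ$. There are at most $2M^2$ of these, so every $Z$ has an anchor. An anchor for $Z$ is also an anchor for $gZ$.

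At an anchor, each column of $Z$ is determined by convex constraints. For $G=U(1)$, replacing an orbit by its convex hull is the PhaseMax relaxation [9,10].

**Lemma 4.** *Let $\beta$ be an anchor for $Z$, and put $x=Z\beta$ and $y=Ze_l$. If $\widehat y\in W$ satisfies*
$$\operatorname{dist}\big(x+t\widehat y,\ \operatorname{conv}G(x+ty)\big)\le\varepsilon\qquad\text{for all }t\in\mathcal T,$$
*then $\|\widehat y-y\|\le\Lambda\varepsilon$, where $\Lambda=40M^2/\tau$.*

**Proof.** Write $x^t=x+ty$ and $E=\widehat y-y$. Number the seminorms so that $\nu_1(x)\ge\dots\ge\nu_p(x)$. Replacing $\beta$ by $\beta+te_l$ changes $\beta^*Q\beta$ by at most $2\tau\|Q\|_{\rm op}$. For $Q=Z^*(P_i-P_j)Z$, either $Q=0$ or (5) shows that the sign is unchanged. Hence
$$\nu_1(x^t)\ge\dots\ge\nu_p(x^t)\qquad(t\in\mathcal T).\tag{8}$$

We next choose a subgradient $w_i^t$ of $\nu_i$ at $x^t$, for $t\in\mathcal T\cup\{0\}$. Let $b$ be the block of $P_i$.

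- If $J_bZ\ne0$, then (5) gives $J_bx\ne0$ and $\|J_bx\|\ge\theta\|J_by\|$. Put $u_b=J_bx/\|J_bx\|$ and $w_i^t=P_ix^t/\nu_i(x^t)$.
- If $J_bZ=0$, fix any unit vector $u_b\in W_b$, and put $w_i^t=P_iu_b/\nu_i(u_b)$ for all $t$.

In both cases,
$$w_i^0=\frac{P_iu_b}{\nu_i(u_b)},\qquad \|w_i^t-w_i^0\|\le\frac{6\tau}\theta.\tag{9}$$
In the first case, the inequality follows by applying $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$ to $a=P_i^{1/2}x$ and $a'=P_i^{1/2}x^t$.

Let $\Psi_s(z)$ be the sum of the $s$ largest numbers among the $\nu_i(z)$. This function is convex, $G$-invariant and $4M$-Lipschitz. The hypothesis and (8) give
$$\sum_{i\le s}\nu_i(x^t+tE)\le\Psi_s(x^t+tE)\le\Psi_s(x^t)+4M\varepsilon=\sum_{i\le s}\nu_i(x^t)+4M\varepsilon.$$
By the subgradient inequality and (9),
$$\operatorname{Re}\Big(t\sum_{i\le s}\langle w_i^0,E\rangle\Big)\le\tau\omega,\qquad \omega=\frac{4M\varepsilon}\tau+\frac{12M\tau}\theta\|E\|.$$
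Letting $t$ run through $\mathcal T$, we find that each partial sum has modulus at most $\sqrt2\,\omega$. Taking differences gives $|\langle w_i^0,E\rangle|\le2\sqrt2\,\omega$, and so $|\langle P_iu_b,E\rangle|\le5\omega$.

Each $H\in\mathcal H_b$ is half the difference of two of the $P_i$. Thus $|\langle Hu_b,E\rangle|\le5\omega$. Summing (2) over the blocks,
$$\|E\|\le\sqrt{50M}\,\omega\le5M\omega=\frac{20M^2\varepsilon}\tau+\frac12\|E\|.$$
This proves the lemma. $\square$

### 5.2. Proof of Theorem 1

We first show that, for $Z,Z'\in W^k$,
$$d(Z,Z')\le2\sqrt k\,\Lambda\max_{\gamma\in\mathcal C}d(Z\gamma,Z'\gamma).\tag{10}$$
Let $\varepsilon$ be the maximum on the right, and let $\beta$ be an anchor for $Z$. Move $Z'$ within its orbit so that $\|Z'\beta-Z\beta\|\le\varepsilon$. Then $Z\beta+tZ'e_l$ lies within $2\varepsilon$ of the orbit of $Z(\beta+te_l)$. Lemma 4 gives $\|Z'e_l-Ze_l\|\le2\Lambda\varepsilon$ for each $l$, which proves (10).

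Now let $X,Y\in W^n$. As in [5], consider the joint row space $S=\operatorname{im}X^*+\operatorname{im}Y^*$. It has dimension at most $2m$ and contains $\operatorname{im}(X-gY)^*$ for every $g$. If $v$ is faithful to $S$, then $d(XA_v,YA_v)\ge c_1d(X,Y)$. By (7), (10) and Lemma 2,
$$D(X,Y)^2\ge\frac9{10}\cdot\frac{c_1^2}{4k\Lambda^2|\mathcal C|}\,d(X,Y)^2.$$
This is the lower bound in (3). For the upper bound, every $g\in G$ satisfies
$$D(X,Y)^2\le\mathbb E_v\|(X-gY)A_v\|^2\le\|X-gY\|^2.$$
The assertions about $F$ follow by applying the properties of $f$ to each component. $\square$

### 5.3. Decoding Polynomially Many Copies

**Lemma 5.** *Given $(z_\gamma)_{\gamma\in\mathcal C}$ and $\eta$, one can compute, within the resources of Theorem 2, an element $\widehat Z\in W^k$ such that*
$$d(\widehat Z,Z)\le m^{O(1)}\Big(\max_\gamma d(z_\gamma,Z\gamma)+\eta\Big)\qquad\text{for all }Z\in W^k.$$

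**Proof.** For each $\beta\in\mathcal B$ and $l\le k$, minimize to within $\eta$ the convex function
$$\Phi(y)=\max_{t\in\mathcal T}\operatorname{dist}\big(z_\beta+ty,\ \operatorname{conv}Gz_{\beta+te_l}\big).$$
Use the result as the $l$-th column of a candidate $Z_\beta$. Return the candidate with the smallest residual $\max_\gamma d(z_\gamma,Z_\beta\gamma)$.

Fix $Z$, put $\varepsilon=\max_\gamma d(z_\gamma,Z\gamma)$, and let $\beta$ be an anchor for $Z$. Move $Z$ within its orbit so that $\|z_\beta-Z\beta\|\le\varepsilon$. Then $\Phi(Ze_l)\le2\varepsilon$. The computed column therefore satisfies the hypothesis of Lemma 4 with $4\varepsilon+\eta$ in place of $\varepsilon$. Hence
$$\|Z_\beta-Z\|\le\rho:=\sqrt k\,\Lambda(4\varepsilon+\eta).$$
The residual of $Z_\beta$, and so also that of $\widehat Z$, is at most $\varepsilon+\rho$. Thus $\max_\gamma d(\widehat Z\gamma,Z\gamma)\le2\varepsilon+\rho$, and (10) gives the error bound.

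It remains to justify the minimization. We have
$$\operatorname{dist}(u,\operatorname{conv}Gz)=\max_{\|w\|\le1}\big(\operatorname{Re}\langle w,u\rangle-h_z(w)\big),$$
where
$$h_z(w)=\max_g\operatorname{Re}\langle w,gz\rangle=\tfrac12\big(\|w\|^2+\|z\|^2-d(w,z)^2\big).$$
A convex function given by an approximate evaluation oracle can be minimized over a ball in time polynomial in the dimension and the number of digits required [19, Theorem 4.3.13]. One application evaluates $\Phi$ to any desired accuracy. A second minimizes $\Phi$ over $\|y\|\le4R/\tau$. This ball contains a minimizer, because $\Phi(0)\le2R$ and $\Phi>2R$ outside it. $\square$

### 5.4. Proof of Theorem 2

Fix $X$ and write $\varepsilon=\varepsilon(X)$. For each $v$, apply Lemma 5 to the data $(z_{v,\gamma})_\gamma$, and call the result $Z_v$. With $\delta_v=d(Z_v,XA_v)$, we obtain
$$\delta:=(\mathbb E_v\delta_v^2)^{1/2}\le m^{O(1)}(\varepsilon+\eta).$$
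The matrices $Z_v$ carry unrelated group elements, but their kernels do not depend on those elements. We use the kernels to estimate the row space of $X$, in a manner similar to tangent space alignment [20].

*Step 1: the row space.* We construct an orthogonal projection $\Pi$ on $\mathbb F^n$, of rank at most $m$, such that
$$\|X(I-\Pi)\|\le m^{O(1)}(\varepsilon+\eta).\tag{11}$$
If $n\le m$, take $\Pi=I$. Otherwise let $R_v$ be the orthogonal projection onto $\ker Z_v$, and set
$$K=\mathbb E_vA_vR_vA_v^*.$$
Then $0\preceq K\preceq I$. Since $gZ_vR_v=0$ for all $g$,
$$\operatorname{Tr}(XKX^*)=\mathbb E_v\|XA_vR_v\|^2\le\delta^2.$$

Let $S$ be spanned by orthonormal eigenvectors for the $m+1$ smallest eigenvalues of $K$. If $v$ is faithful to $S$, then $A_v^*S$ has dimension $m+1$, so it meets $\ker Z_v$ nontrivially. Some unit vector $u\in S$ then satisfies $\|R_vA_v^*u\|\ge c_1$. Averaging over $v$, the trace of $K$ on $S$ is at least $\frac9{10}c_1^2$. The $(m+1)$-st smallest eigenvalue of $K$ is therefore at least $\lambda:=c_1^2/(3m)$.

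Put $\zeta=(\eta/R)^2$. In polynomially many operations, Jacobi's method gives the exact spectral decomposition of a self-adjoint $K'$ with $\|K'-K\|_{\rm op}\le\zeta$. Let $\Pi$ project onto its $m$ lowest eigenvectors. Since $K'+\zeta I\succeq K$, we have
$$\lambda(I-\Pi)\preceq K'+\zeta I\preceq K+2\zeta I.$$
It follows that $\lambda\|X(I-\Pi)\|^2\le\delta^2+2\zeta\|X\|^2$. Theorem 1 with $Y=0$ gives $\|X\|\le m^C(R+\varepsilon)$, and (11) follows.

*Step 2: the candidates.* For each $v$, let $X_v$ minimize $\|X'A_v-Z_v\|$ subject to $X'=X'\Pi$. By Lemma 2 and Markov's inequality, some $v$ is faithful to $\operatorname{im}\Pi$ and satisfies
$$\delta_v\le2\delta,\qquad\|X(I-\Pi)A_v\|\le2\|X(I-\Pi)\|.$$
Indeed, the three conditions fail for fractions of at most $1/10$, $1/4$ and $1/4$ of the indices.

For this $v$, move $X$ within its orbit so that $\|XA_v-Z_v\|=\delta_v$. Comparing $X_v$ with the feasible point $X\Pi$ gives
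$$c_1\|X_v-X\Pi\|\le\|(X_v-X\Pi)A_v\|\le2\|X\Pi A_v-Z_v\|\le4\delta+4\|X(I-\Pi)\|.$$
Together with (11), this shows that $\rho:=d(X_v,X)\le m^{O(1)}(\varepsilon+\eta)$.

*Step 3: selection.* Return the candidate $\widehat X$ for which $\varepsilon(\widehat X)$ is smallest. The upper bound in (3) gives $\varepsilon(\widehat X)\le\varepsilon+\rho$. Hence $D(\widehat X,X)\le2\varepsilon+\rho$, and the lower bound in (3) completes the proof. $\square$

## 6. Proof of Theorem 3

The group $PU(d)$ acts by conjugation on the matrix algebra $M_d=M_d(\mathbb C)$. A *representative* of an element of $PU(d)$ is a unitary matrix that maps to it. Each element has exactly $d$ representatives of determinant one.

We will find small invariant spanning sets in $M_d$. The reduction to simple groups follows the standard analysis of primitive linear groups; see [21].

### 6.1. Simple Groups

The first estimate is related to the virtual degree of Larsen and Shalev [22]. Let $S^\lambda$ be the irreducible representation of $S_r$ indexed by a partition $\lambda$, and let $f^\lambda$ be its dimension.

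**Lemma 6.** *The representation $S^\lambda$ has a nonzero orbit of size $O((f^\lambda)^2)$.*

**Proof.** Let $\mu(\lambda)$ be the least index of a subgroup that acts by signs on some nonzero vector. We prove $\mu(\lambda)\le C_1(f^\lambda)^2$ by induction on $r$.

Transposing $\lambda$ tensors the representation with the sign character and changes neither side. We may thus assume that the first row length $\ell$ is at least the first column length. If $\ell<64$, then $r<64^2$, and a large $C_1$ suffices.

Suppose $\ell\ge64$, and let $\bar\lambda$ be $\lambda$ without its first row. By Pieri's rule, the restriction of $S^\lambda$ to $S_\ell\times S_{r-\ell}$ contains $\mathbf 1\otimes S^{\bar\lambda}$. Thus $\mu(\lambda)\le\binom r\ell\mu(\bar\lambda)$. The hook formula gives
$$f^\lambda=\binom r\ell\frac{f^{\bar\lambda}}Q,\qquad Q=\prod_{j=1}^\ell\Big(1+\frac{\lambda_j'-1}{\ell-j+1}\Big),$$
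where $\lambda_j'$ are the column lengths. It suffices to show that $Q^2\le\binom r\ell$.

If $r\ge16\ell$, then $Q\le\binom{2\ell-1}\ell\le4^\ell$, while $\binom r\ell\ge16^\ell$.

Otherwise put $s=r-\ell<15\ell$. Chebyshev's sum inequality for oppositely ordered sequences gives
$$\log Q\le\frac s\ell\sum_{j=1}^\ell\frac1j\le\frac s{12}.$$
By concavity, $\log\binom r\ell\ge\ell\log(1+s/\ell)\ge s\log(16)/15\ge s/6$. $\square$

**Lemma 7.** *Let $S\le PU(d)$ be a nonabelian finite simple group whose representatives span $M_d$. Then $|\operatorname{Out}(S)|\le d^{O(1)}$, and $M_d$ has an $S$-invariant spanning set of size $d^{O(1)}$.*

**Proof.** We use the classification of finite simple groups. Since $d\ge2$, absolute constants can be absorbed into $d^{O(1)}$.

*Alternating groups.* Here $|\operatorname{Out}(S)|\le4$. Decompose $M_d$ into irreducible representations of $S=A_r$. Each summand is a quotient of the restriction of some $S^\lambda$ with $f^\lambda\le2d^2$. The orbit from Lemma 6 spans $S^\lambda$, so its image is an invariant spanning set of the summand. The union of these sets has $O(d^6)$ elements.

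*Sporadic groups and bounded Lie rank.* If $S$ is of Lie type, with untwisted rank $r$ over $\mathbb F_q$, the Landazuri–Seitz bounds [23] imply $q^r\le d^{O(1)}$. Also $|S|\le q^{O(r^2)}$ and $|\operatorname{Out}(S)|=O(r\log q)$. This proves the bound on outer automorphisms in every rank. If $r$ is bounded, or if $S$ is sporadic or the Tits group, then $|S|\le d^{O(1)}$. We take all representatives of determinant one.

*Classical groups of large rank.* We use the rank of a representation on a unipotent subgroup, in the spirit of Gurevich and Howe [24].

Write $S=\widetilde S/Z(\widetilde S)$, where $\widetilde S$ is a quasisimple classical matrix group of degree at most $2r+1$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. Let $a=\lfloor r/4\rfloor\ge4$. In a suitable basis, $h\mapsto\operatorname{diag}(h,h^{-\top},I)$ embeds $SL_{2a}(q)$ in $\widetilde S$. The Schur multiplier of $SL_{2a}(q)$ is trivial, so the resulting map to $PU(d)$ comes from a unitary representation $\pi$.

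For $A\in M_a(\mathbb F_q)$, put $u(A)=\begin{pmatrix}I&A\\0&I\end{pmatrix}$. These matrices form an abelian group $U$, which embeds in $S$. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Then
$$\pi(u(A))=\sum_{B\in\Sigma}\psi(\operatorname{Tr}AB)\,E_B,$$
where the $E_B$ are nonzero, mutually orthogonal projections, and $\Sigma\subseteq M_a(\mathbb F_q)$ has at most $d$ elements.

Let $t$ be the largest rank of a matrix in $\Sigma$. Conjugation by block diagonal matrices shows that $\Sigma$ is invariant under left multiplication by $SL_a(q)$. The orbit of a matrix of rank $t$ has at least $q^{(a-1)\min(t,a-1)}\ge q^{at/2}$ elements. Hence
$$q^{at}\le d^2.\tag{12}$$

We claim that the operators $\pi(u(A))$ with $\operatorname{rank}A\le2t$ span all the $E_B$. Averaging over $x,y\in\mathbb F_q^a$ gives
$$q^{-\operatorname{rank}B}=\mathbb E_{x,y}\,\psi(\operatorname{Tr}xy^\top B).$$
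For $B_0\in\Sigma$, the function
$$\phi(B)=\prod_{i=1}^{2t}\big(q^{-\operatorname{rank}(B-B_0)}-q^{-i}\big)$$
is therefore a linear combination of the functions $\psi(\operatorname{Tr}AB)$ with $\operatorname{rank}A\le2t$. It vanishes on $\Sigma\setminus\{B_0\}$ and is nonzero at $B_0$. The same combination of the $\pi(u(A))$ equals $\phi(B_0)E_{B_0}$. This proves the claim.

By a theorem of Liebeck and Shalev [25, Theorem 1.1], a nontrivial normal subset $\mathcal U$ of $S$ satisfies $\mathcal U^h=S$ once $h\ge C_2\log|S|/\log|\mathcal U|$, with $C_2$ absolute. Since $|U|=q^{a^2}$, every element of $S$ is a product of $h=O(1)$ conjugates of elements of $U$.

Apply the claim to each factor and expand the product. It follows that $M_d$ is spanned by representatives of the images of those $g\in\widetilde S$ with $\operatorname{rank}(g-I)\le4ht$. These elements form a conjugation-invariant set. Its size is $q^{O(rt)}$, which is $d^{O(1)}$ by (12). Their representatives of determinant one form the required spanning set. $\square$

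### 6.2. Primitive Groups

A subgroup of $PU(d)$ is *primitive* if it permutes no decomposition of $\mathbb C^d$ into two or more nonzero orthogonal subspaces. Equivalently, $\mathbb CI$ is the only invariant commutative unital $*$-subalgebra of $M_d$.

**Lemma 8.** *There is an absolute $c'\ge1$ such that, for every finite primitive $\Gamma\le PU(d)$, the algebra $M_d$ has a $\Gamma$-invariant spanning set of size at most $d^{c'}$.*

**Proof.** We use induction on $d$. The case $d=1$ is trivial.

Suppose there is an invariant unital $*$-subalgebra $\mathcal A$ other than $\mathbb CI$ and $M_d$. Its center is scalar by primitivity. Thus $\mathcal A\cong M_a$ and its commutant is isomorphic to $M_b$, where $ab=d$ and $1<a,b<d$. The group acts primitively on both. Products of their invariant spanning sets give one for $M_d$, of size at most $a^{c'}b^{c'}=d^{c'}$.

Otherwise, let $K$ be a minimal normal subgroup of $\Gamma$. Its representatives span an invariant nonscalar $*$-subalgebra, and so they span $M_d$.

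Suppose $K$ is abelian. Each representative is then a common eigenvector for conjugation by $K$. If two have the same character, their quotient commutes with $M_d$ and is scalar. Hence $|K|\le d^2$, and the representatives of determinant one form an invariant spanning set of size at most $d^3$.

In the remaining case, $K=S_1\times\dots\times S_s$, where the $S_i$ are nonabelian simple groups permuted transitively by $\Gamma$. Let $\mathcal A_i$ be the span of the representatives of $S_i$. An element of $\Gamma$ that centralizes $S_i$ multiplies these representatives by a character of $S_i$. This character is trivial, so the element acts trivially on $\mathcal A_i$.

In particular, the algebras $\mathcal A_i$ commute. They generate $M_d$, so each has scalar center. Thus $\mathcal A_i\cong M_e$ with $e^s=d$ and $e\ge2$.

Apply Lemma 7 to $S_1$ acting on $\mathcal A_1$. The resulting spanning set has at most $|\operatorname{Out}(S_1)|$ translates under the normalizer of $S_1$ in $\Gamma$. Their union $\mathcal Q_1$ has size $e^{O(1)}$. Transport it by $\Gamma$ to spanning sets $\mathcal Q_i\subset\mathcal A_i$. These sets commute and are permuted by $\Gamma$. Hence $\mathcal Q_1\cdots\mathcal Q_s$ is an invariant spanning set of $M_d$, of size $e^{O(s)}=d^{O(1)}$.

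The last two cases do not use the induction hypothesis, so a single exponent $c'$ works throughout. $\square$

### 6.3. Completion of the Proof

For signed permutation matrices, take the coordinate lines as blocks and $\mathcal H_b=\{e_be_b^*\}$.

Now let $\mathbb F=\mathbb C$ and let $G^0$ be abelian. Choose an orthogonal decomposition $W=\bigoplus_bW_b$ that is permuted by $G$ and has as many nonzero summands as possible. The stabilizer $G_b$ acts primitively on $W_b$, since a finer decomposition of $W_b$ could be transported by $G$.

The group $G^0$ preserves $W_b$, and $G_b$ permutes its weight spaces there. Hence $G^0$ acts by scalars on $W_b$, and the image of $G_b$ in $PU(W_b)$ is finite.

Apply Lemma 8, and write each member of the spanning set as $A+iB$ with $A,B$ self-adjoint. These parts form a $G_b$-invariant set $\mathcal P$ that spans the self-adjoint operators on $W_b$, with $|\mathcal P|\le2(\dim W_b)^{c'}$. The frame operator
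$$T(A)=\sum_{P\in\mathcal P}\operatorname{Tr}(PA)\,P$$
is positive definite and commutes with $G_b$. Therefore $\mathcal H_b=T^{-1/2}\mathcal P$ is $G_b$-invariant and satisfies the identity in Definition 2.

Do this for one block in each $G$-orbit, and transport the result to the other blocks. The total size is at most
$$2\sum_b(\dim W_b)^{c'}\le m^{c'+1}.\qquad\square$$

## 7. Conclusions and Discussion

For complex representations of compact groups with abelian identity component, and for real signed permutation groups, embedding and recovering $n$ copies reduces to the corresponding problems on one copy. The reduction is deterministic and independent of the group. Its loss is polynomial in the dimension of one copy. It does not construct the map $f$ or compute the orbit distance on $W$, and for some groups those tasks may be hard.

The factor $n^{o(1)}$ enters only through Lemma 1. Using Kashin's nonexplicit embedding of $\ell_2^n$ into $\ell_1^{O(n)}$ [26] there gives $N\le m^{O(1)}n$.

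Conversely, an explicit family of linear size would make such an embedding explicit. To see this, take $m=2$ and $G=\{\pm1\}$ acting on $\mathbb F$. Given a unit row vector $u$, choose a unit row vector $w$ that annihilates the $n-1$ parameters at which $|u\alpha_j|$ is largest. Each remaining value is at most $n^{-1}\sum_i|u\alpha_i|$. Applying (3) to $u+w$ and $u-w$ then yields
$$2^{-C}\sqrt{n/N}\le\mathbb E_j|u\alpha_j|\le1.$$
Thus removing the factor $n^{o(1)}$ is equivalent to constructing explicit embeddings of $\ell_2^n$ into $\ell_1^{O(n)}$ with constant distortion.

The best exponents of $m$ in Theorems 1 and 2 remain to be determined. Proposition 1 shows that they are at least $1$ for the number of parameters and at least $1/2$ for the distortion.
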